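# Energy Drift and Orbital Stabilization under Discrete VHCs for Mechanical Systems with One Passive Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of purely impulsive actuation on the energy of a regular virtual holonomic constraint is studied for analytic mechanical systems with one passive degree of freedom. It is governed by an explicit function $\kappa$ on the constraint curve. Let a closed constraint with a conserved energy be imposed only at $N$ equally spaced waypoints. If $\kappa\not\equiv0$ and the virtual potential has a unique, nondegenerate global maximum, then on each compact range of rotation energies the discrete zero dynamics has no exact energy-like invariant once $N$ is large. If the constraint is mirror symmetric, and the nearest complex turning points are simple and lie in the strip of analyticity, the drift per revolution obeys an exponentially small asymptotic law. Its universal constant is the Bessel value $J_1(\pi)$. When $\kappa\not\equiv0$, orbits can also be stabilized by placing waypoints, without an orbit stabilizing controller. Every oscillation with simple turning points is approximated by an exponentially stable orbit. For closed symmetric constraints with a nonconstant potential, so is every member of a finite set of rotations, simultaneously and with at most two exceptions. For the devil-stick, $\kappa\not\equiv0$ on every regular constraint that prescribes the center-of-mass in terms of the orientation.

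## Nomenclature

| Symbol | Meaning |
|---|---|
| $\sigma,\ \theta$ | constraint curve and its parameter |
| $p$ | passive momentum, which impulses do not change |
| $\mu^2,\ U,\ E$ | virtual mass, potential and energy |
| $\Delta,\ \vartheta$ | length and midpoint of a step in $\theta$ |
| $\delta,\ \tau$ | time-of-flight and its square |
| $\kappa$ | sampling defect |
| $\mathcal D_N$ | change of $E$ in one revolution of $N$ equal steps |

## I. Introduction

A virtual holonomic constraint (VHC) keeps an underactuated system on a curve by continuous feedback. A juggler cannot do this, because the object is touched only at isolated instants. Khandelwal and Mukherjee [1] therefore introduced discrete VHCs (DVHCs), which hold only when impulses are applied. This paper addresses what becomes of the integral of motion of a VHC under such actuation, for a general analytic system with one passive degree of freedom (DOF).

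The continuous-time theory is well developed. The zero dynamics has an integral of motion [4], and it is Lagrangian on a closed curve under explicit periodicity conditions [5], [6]. Because of this integral, no oscillation of the zero dynamics is asymptotically stable, and at most one rotation in each direction is isolated. Orbits are therefore stabilized by an additional mechanism, such as transverse linearization [4], dynamic constraints [7], or the impulse controlled Poincaré map [8]. In walking, the impact with the ground plays this role [9].

DVHCs have been studied for the devil-stick. For propeller motion, [1] and [3] derive the discrete zero dynamics (DZD), prove periodicity for symmetric initial phases, and observe a slow drift for other phases. The existence of an exact invariant is posed in [1] as an open problem. The extensions to general mechanical systems and to oscillations are also left open there. Juggling between two waypoints is treated in [2], with the controller of [8].

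Exponentially small effects of discretization are familiar elsewhere. Upper bounds follow from averaging [10], and have been obtained for homoclinic orbits [11] and for billiard orbits of high period [12]. Asymptotic formulas, such as the one for the standard map [13], require continuation to within a few steps of a complex singularity. We borrow this idea and combine it with a Lyapunov–Schmidt reduction. Here the singularities are the complex points at which the passive velocity vanishes, and the constant they produce can be computed in closed form.

The main contributions, all for analytic systems and regular constraints, are:

- An explicit function $\kappa$, the sampling defect, which measures the singular part of the energy error of a DVHC (Lemma 1).
- An asymptotic formula for the drift on closed symmetric constraints with simple complex turning points in the strip of analyticity (Theorem 1).
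- Non-existence of an exact invariant for steps $2\pi/N$ with $N$ large, on closed constraints with $\kappa\not\equiv0$ whose potential has a unique, nondegenerate global maximum (Theorem 2). For these steps and the circles of [1] with $\phi=\pm\pi/2$, this answers the open problem negatively. No other regular analytic closed path of the center-of-mass with a conserved energy restores the invariant.
- Exponential stabilization by waypoints alone when $\kappa\not\equiv0$: of several rotations at once, on closed symmetric constraints with a nonconstant potential (Theorem 3), and of oscillations with simple turning points (Theorem 4).

Section II describes the system and a single flight. Section III gives a controller that enforces a DVHC. Section IV derives the DZD and states the results on drift, which are proved in the Appendix. Section V treats stabilization, and Section VI presents examples.

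## II. System Dynamics

### A. System Description

Let $Q$ be an analytic manifold of dimension $n$. The kinetic energy defines an analytic metric with Levi-Civita connection $\nabla$, and $f=-\operatorname{grad}V$ for an analytic potential $V$. The hybrid dynamics is

$$
\nabla_{\dot q}\dot q=f(q)\ \ \text{in flight},\qquad \dot q^+-\dot q^-\in\mathcal F_q\ \ \text{at an impulse}, \tag{1}
$$

where $\mathcal F$ is an analytic distribution of rank $n-1$. Any velocity jump in $\mathcal F_q$ is allowed.

Let $\sigma(\theta)$ be an analytic curve that is *regular*, meaning $\sigma'\notin\mathcal F$. Let $\beta(\theta)$ be a covector that annihilates $\mathcal F_{\sigma(\theta)}$, scaled so that

$$
\mu\triangleq\beta\sigma'>0,\qquad \mu'=\beta\,\nabla_{\sigma'}\sigma'. \tag{2}
$$

The second condition is a linear differential equation for the scale, and it fixes $\beta$ up to a positive constant. For $q=\sigma(\theta)$ define

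$$
p=\beta\dot q,\qquad b=\beta f,\qquad U'=-\mu b,\qquad E=\tfrac12p^2+U(\theta). \tag{3}
$$

Impulses do not change $p$ or $E$. If $\sigma$ is enforced as a VHC by continuous forces in $\mathcal F$, then $p=\mu\dot\theta$ and $\dot p=b$, so $E$ is constant.

**Definition 1.** The *sampling defect* of $\sigma$ is

$$
\kappa\triangleq\tfrac14\,bb'-\tfrac16\,b\,\beta\nabla_{\sigma'}f-\tfrac1{12}\,\mu\,\beta\nabla_ff. \tag{4}
$$

The form $\kappa\,d\theta$ does not depend on the parametrization of the curve.

### B. Flight Between Two Waypoints

Consider the short flight of duration $\delta$ from $\sigma(\vartheta-\Delta/2)$ to $\sigma(\vartheta+\Delta/2)$, and let $\tau=\delta^2$. Subscripts $-$ and $+$ denote values at its start and end. Coefficients are evaluated at $\vartheta$.

**Lemma 1.** There are functions $G_o$ and $G_e$ of $(\vartheta,\Delta,\tau)$, analytic near $\Delta=\tau=0$, such that $\delta p_\mp=G_o\pm G_e$ and

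$$
G_o=\Delta\left[\mu+O(|\tau|+\Delta^2)\right],\qquad G_e=-\tfrac12b\tau+O(|\tau|^2+\Delta^2|\tau|+\Delta^4). \tag{5}
$$

Moreover,

$$
E_+-E_-=\Delta\left[\tau K_1+\Delta^2K_2+\frac{\Delta^4}{\tau}K_3\right], \tag{6}
$$

where $K_1(\vartheta,\Delta^2,\tau)$, $K_2(\vartheta,\Delta^2)$ and $K_3(\vartheta,\Delta^2)$ are analytic and $K_1(\vartheta,0,0)=\kappa(\vartheta)$.

*Proof.* After time is rescaled by $\delta$, the flight solves (1) on $[0,1]$ with force $\tau f$ and initial velocity $X=\delta\dot q(0)$. Its end point is analytic in $q(0)$, $X$ and $\tau$. The derivative in $X$ at $X=0$, $\tau=0$ is the identity. Hence, for the flight from $\sigma(\theta)$ to $\sigma(\theta')$, the function $G(\theta,\theta',\tau)\triangleq\beta(\theta)X$ is analytic near $\theta'=\theta$, $\tau=0$.

Use normal coordinates at $\sigma(\theta)$, and let $O_3$ denote terms of total degree at least three in the small quantities. The end point is

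$$
X+\tfrac{\tau}{2}f+\tfrac{\tau}{6}\nabla_Xf+\tfrac{\tau^2}{24}\nabla_ff+O_3 .
$$

Equating this to $\sigma(\theta+\Delta)=\Delta\sigma'+\frac12\Delta^2\nabla_{\sigma'}\sigma'+O_3$ gives

$$
X=\Delta\sigma'+\tfrac{\Delta^2}{2}\nabla_{\sigma'}\sigma'-\tfrac{\tau}{2}f-\tfrac{\Delta\tau}{6}\nabla_{\sigma'}f+\tfrac{\tau^2}{24}\nabla_ff+O_3 .
$$

Apply $\beta$, use (2), and expand the coefficients about $\vartheta=\theta+\Delta/2$. The $\Delta^2$ term cancels, leaving

$$
G=\mu\Delta-\tfrac12b\tau+\left(\tfrac14b'-\tfrac16\beta\nabla_{\sigma'}f\right)\Delta\tau+\tfrac{\tau^2}{24}\,\beta\nabla_ff+O_3 . \tag{7}
$$

Let $G_o$ and $G_e$ be the odd and even parts of $G$ in $\Delta$ at fixed $\vartheta$. Then (5) follows from (7). Time reversal gives $\delta p_+=-G(\theta',\theta,\tau)=G_o-G_e$. Thus

$$
E_+-E_-=-2G_oG_e/\tau+U(\vartheta+\Delta/2)-U(\vartheta-\Delta/2).
$$

This expression is odd in $\Delta$, and its residue at $\tau=0$ is $O(\Delta^5)$. By (7), the coefficient of $\Delta$ is $\mu b+U'=0$, and the coefficient of $\Delta\tau$ is (4). ∎

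## III. Discrete Virtual Holonomic Constraints

### A. Constraints at Waypoints

The following definition adapts that of [1] to the system (1).

**Definition 2.** A *static DVHC* on $\sigma$ is a fixed periodic sequence of waypoints $\sigma(\theta_k)$, with the requirement that $q=\sigma(\theta_k)$ at the $k$-th impulse.

Since $p$ is continuous across an impulse, a motion that satisfies the DVHC obeys

$$
p_k=p_-(\theta_k,\theta_{k+1},\delta_k),\qquad p_{k+1}=p_+(\theta_k,\theta_{k+1},\delta_k). \tag{8}
$$

A flight is *nondegenerate* if $\partial p_-/\partial\delta\ne0$. Near such a flight the first equation determines $\delta_k$, so (8) defines a scalar map $p_k\mapsto p_{k+1}$. This map is the DZD.

### B. Control Design Enforcing the DVHC

Let $v_k(q,\delta)$ be the initial velocity of the short flight from $q$ to $\sigma(\theta_{k+1})$ in time $\delta$. At the state $(q,\dot q^-)$, the controller solves the scalar equation

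$$
v_k(q,\delta)-\dot q^-\in\mathcal F_q \tag{9}
$$

for the value of $\delta$ near its nominal one. It sets $\dot q^+=v_k(q,\delta)$ and applies the next impulse after time $\delta$.

**Lemma 2.** Suppose a periodic orbit of the DZD consists of nondegenerate flights and its multiplier has modulus less than one. Then the corresponding motion of (1) is locally exponentially orbitally stable under (9).

*Proof.* By nondegeneracy, (9) has an analytic solution $\delta(q,\dot q^-)$ near each state of the orbit. After one flight the configuration is exactly at a waypoint. From then on the flights depend only on $p_k$, which evolves by the DZD. ∎

## IV. Discrete Zero Dynamics

### A. Energy Increment

Let $T\triangleq E-U(\vartheta)$ and $\kappa_j\triangleq K_j(\vartheta,0)$ for $j=2,3$. With the principal square root, define

$$
\Lambda_\Delta(\vartheta,E)\triangleq\frac{\kappa\mu^2}{T\left(1+\sqrt{1-(\Delta U'/2T)^2}\right)}+\kappa_2+\frac{2\kappa_3T}{\mu^2}. \tag{10}
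$$

**Lemma 3.** Let $\vartheta$ range over a compact real or complex set near which the functions in Lemma 1 are holomorphic and $\mu\neq0$. Let $E$ be bounded. There is $C_1\ge\max(1,\sup|U'|)$ such that the following holds for small $\Delta>0$ and $|T|\ge C_1\Delta$.

The equation $E_-=E$ has a unique solution with $\tau=O(\Delta^2/|T|)$. The resulting increment $W(\vartheta,E)\triangleq E_+-E$ is holomorphic, and

$$
W=\Delta^3\Lambda_\Delta+O\!\left(\frac{\Delta^5}{|T|^2}\right),\qquad |W|\le\frac{C\Delta^3}{|T|},\qquad|\partial_EW|\le\frac{C\Delta^3}{|T|^2}. \tag{11}
$$

For real data with $T>0$, this solution is a nondegenerate flight with $p_\pm>0$.

*Proof.* The equation is $2\tau\,[E-U(\vartheta-\Delta/2)]=(G_o+G_e)^2$. Put $\eta=\Delta/T$ and $\tau=\Delta\eta x$, with $x$ in a large fixed disc, and divide by $\Delta^2$. By (5),

$$
2x-\mu b\eta x=\left(\mu-\tfrac12b\eta x\right)^2+O(\Delta^2/|T|).
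$$

The terms $\mu b\eta x$ cancel, leaving $2x=\mu^2+\frac14b^2\eta^2x^2+O(\Delta^2/|T|)$. For $C_1$ large, Rouché's theorem gives exactly one root in the disc. It is simple, and

$$
x=\frac{\mu^2}{1+\sqrt{1-\mu^2b^2\eta^2/4}}+O(\Delta^2/|T|).
$$

Substitution in (6), with $1/x=2/\mu^2+O(\Delta^2/|T|^2)$, gives the first two estimates. The third is Cauchy's estimate on a disc of radius $|T|/2$, after doubling $C_1$. For real data with $T>0$, the root is positive and $p_\pm>0$ by (5). Its simplicity is equivalent to nondegeneracy. ∎

For rotations we use the flights of Lemma 3 and make the following assumption.

**Assumption 1.** The functions $\sigma$, $\beta$ and $U$ are $2\pi$-periodic, and $U$ is not constant.

The periodicity is the usual condition for $E$ to be a single-valued energy on the cylinder [5], [6]. Every $E>\max U$ then gives a periodic rotation of the continuous-time zero dynamics. Below, $\mathcal I$ denotes a compact interval in $(\max U,\infty)$ with nonempty interior, and $\Delta=2\pi/N$.

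Let $s$ be a positive, analytic, $2\pi$-periodic function with $\int_0^{2\pi}d\theta/s=2\pi$, and let $\varphi'=s(\varphi)$. We say that the waypoints $\theta_k=\varphi(k\Delta)$ have *spacing* $s$.

**Proposition 1.** Under Assumption 1, the change of energy in one revolution with spacing $s$ is

$$
\Delta^2\int_0^{2\pi}s(\theta)^2\Lambda_0(\theta,E)\,d\theta+O(\Delta^3)\quad\text{in }C^1(\mathcal I). \tag{12}
$$

*Proof.* The steps have lengths $\Delta s(\vartheta_k)+O(\Delta^2)$. For $E$ in a complex neighborhood of $\mathcal I$, $T$ is bounded away from zero, so the energy changes by $O(\Delta^2)$ during a revolution. Summing (11) gives a Riemann sum for (12). Cauchy's estimate controls the derivative. ∎

### B. Drift and Exact Invariants

Now let the waypoints be $\theta+k\Delta$. Let $\mathcal D_N(\theta,E)$ be the change of energy after $N$ steps starting from $(\theta,E)$.

**Assumption 2.** An isometry of $Q$ preserves $V$ and $\mathcal F$ and maps $\sigma(\theta)$ to $\sigma(-\theta)$.

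By the uniqueness in (2), this isometry pulls $\beta(-\theta)$ back to $-\beta(\theta)$, and $U$ is even. Combined with time reversal, it maps the flight with midpoint $\vartheta$ to one with midpoint $-\vartheta$. The duration is unchanged, and $p_-$ and $p_+$ are exchanged. For real data this gives

$$
W\big(-\vartheta,\,E+W(\vartheta,E)\big)=-W(\vartheta,E). \tag{13}
$$

Thus $\Lambda_0$ is odd in $\theta$, and the integral in (12) vanishes for $s\equiv1$.

Fix $\rho>0$ such that $G$ is holomorphic near $\{(\theta,\theta,0):|\operatorname{Im}\theta|\le\rho\}$ and $\mu$ has no zero in this strip. The functions $b$, $U$ and $\kappa$ are then holomorphic there, because they are determined by the Taylor coefficients of $G$.

**Definition 3.** A *turning point* of an energy $E>\max U$ is a solution of $U(z)=E$. The energy is *admissible* if it has turning points with $0<\operatorname{Im}z<\rho$, and those with the least imaginary part $\chi$ satisfy $U'(z)\ne0$. Denoting them by $z_j$ modulo $2\pi$, we set

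$$
\Sigma_N\triangleq\sum_j\frac{\mu\kappa}{b}(z_j)\,e^{iNz_j}. \tag{14}
$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $E$ be admissible. As $N\to\infty$, uniformly in $\theta\in\mathbb R$,

$$
\mathcal D_N(\theta,E)=-4J_1(\pi)\,\Delta^2\sin(N\theta)\left[\operatorname{Re}\Sigma_N+O\!\left(\frac{\log N}{N}\,e^{-N\chi}\right)\right], \tag{15}
$$

where $J_1$ is the Bessel function of order one and $J_1(\pi)\approx0.2846$.

*Remark 1.* The constant $J_1(\pi)$ is the same for all systems. It arises because the time-of-flight has two branch points, one step apart, around each turning point. A calculation based on the leading error term $\Lambda_0$ alone would give the incorrect constant $\pi/2$.

**Definition 4.** An *exact invariant* on $\mathcal I$ is a function $H(\theta,E)$ on $\mathbb R\times\mathcal I$ that is $2\pi$-periodic in $\theta$, strictly monotone in $E$, and preserved by every step that starts and ends in $\mathcal I$.

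Monotonicity excludes trivial invariants such as $\cos N\theta$. No regularity of $H$ is required.

**Theorem 2.** Let Assumption 1 hold and let $\kappa\not\equiv0$. Suppose that $U$ attains its global maximum at only one point modulo $2\pi$, and that $U''\ne0$ there. For every $\mathcal I$ and all sufficiently large $N$, the zero set of $\mathcal D_N$ in $\mathbb R\times\mathcal I$ has measure zero, and the DZD has no exact invariant on $\mathcal I$.

Theorem 2 does not require symmetry. Its hypotheses are independent of the parametrization, so it also holds for every analytic spacing.

## V. Stabilization of Periodic Motion

The only feedback used in this section is (9), which aims at the next waypoint.

### A. Rotations

**Theorem 3.** Let Assumptions 1 and 2 hold and let $\kappa\not\equiv0$. Given finitely many energies $E_j^*>\max U$, at most two can be discarded so that the following holds. There is a spacing $s$, arbitrarily close to $1$, such that for all large $N$ the static DVHC has an exponentially stable periodic rotation of energy $E_j^*+O(1/N)$ for every remaining $j$.

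*Proof.* Let $\mathcal N$ be the space of functionals

$$
\mathcal L(F)=\sum_j\left[a_jF(E_j^*)+a_j'F'(E_j^*)\right]
$$

that annihilate $\Lambda_0(\theta,\cdot)$ for every $\theta$. Suppose that $\mathcal L\in\mathcal N$ also annihilates affine functions. By (10),

$$
\kappa\mu^2\sum_j\left[\frac{a_j}{E_j^*-U}-\frac{a_j'}{(E_j^*-U)^2}\right]\equiv0 .
$$

Since $\kappa\not\equiv0$ and $U$ is not constant, uniqueness of partial fractions gives $\mathcal L=0$. Hence $\dim\mathcal N\le2$. Discarding an energy at which some element of $\mathcal N$ has a nonzero coefficient lowers the dimension. After at most two such steps, $\mathcal N=0$.

The functions $\Lambda_0(\cdot,E_j^*)$ and $\partial_E\Lambda_0(\cdot,E_j^*)$ are now linearly independent, so their Gram matrix is invertible. There is therefore a function $w$ in their span for which

$$
\mathcal M(E)\triangleq\int_0^{2\pi}w\,\Lambda_0(\theta,E)\,d\theta\quad\text{satisfies}\quad\mathcal M(E_j^*)=0,\quad\mathcal M'(E_j^*)=-1 .
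$$

Take $s^2=c(1+\epsilon w)$, with $\epsilon>0$ small and $c>0$ a normalizing constant. Since $\Lambda_0$ is odd, (12) equals $c\epsilon\Delta^2\mathcal M+O(\Delta^3)$ in $C^1$. The return map thus has a fixed point $E_j^*+O(\Delta)$ with multiplier $1-c\epsilon\Delta^2+O(\Delta^3)$, and Lemma 2 applies. ∎

### B. Oscillations

Assumptions 1 and 2 are not needed here. Consider an oscillation of the continuous-time zero dynamics with energy $E^*$ and simple turning points $\theta_L<\theta_R$. That is, $U=E^*$ and $U'\ne0$ at both points, and $U<E^*$ between them.

**Theorem 4.** Let $\kappa\not\equiv0$ and $0<\epsilon<1$. There is an increasing finite list of waypoints, with gaps less than $\epsilon$ and ends within $\epsilon$ of $\theta_L$ and $\theta_R$, that has the following property. The static DVHC that visits the list back and forth has an exponentially stable periodic orbit. Its energy at every waypoint is within $\epsilon$ of $E^*$, and its multiplier has modulus less than $\epsilon$.

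*Proof.* The zeros of $\kappa$ are isolated. After changing $E^*$ slightly, we may assume that $\kappa\ne0$ at both turning points.

*a) End flights.* Consider a flight from $\sigma(a)$ to $\sigma(a+\Delta)$, where $a=\theta_L+O(\Delta^2)$, and put $\tau=\Delta t$. Evaluate $\mu$, $b$ and $\kappa$ at $\theta_L$, where $b>0$. Lemma 1 gives

$$
p_-=\sqrt\Delta\left[\frac{\mu-bt/2}{\sqrt t}+O(\Delta)\right],\qquad E_+=U(a)+\tfrac12p_-^2+\Delta^2\kappa t+O(\Delta^3).
$$

The errors are analytic in $t$, uniformly near $t_0=2\mu/b$, and the bracket has a simple zero near $t_0$. These flights are therefore nondegenerate, have $p_+>0$, and are parametrized by $p_-$ near zero.

Let $e_L=U(a)+O(\Delta^2)$ be the value of $E_+$ at $p_-=0$. For $p_-=O(\Delta^{3/2})$,

$$
E_+=e_L+\tfrac12p_-^2+\gamma\Delta^{3/2}p_-+O(\Delta^4),\qquad\gamma=-2\kappa\sqrt{t_0}/b\ne0 .
$$

The same computation applies to flights from $\sigma(\theta_R)$ to $\sigma(\theta_R-\alpha\Delta)$. It gives a constant term $e_R=E^*+O(\Delta^2)$ and a nonzero linear coefficient proportional to $\alpha^{3/2}$. Choose $\alpha>0$ so that this coefficient is $\pm2\gamma\Delta^{3/2}$.

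Write the initial momenta at the two ends as $\gamma\Delta^{3/2}u$ and $\pm\gamma\Delta^{3/2}v$. Measure energy from $e_R$ in units of $\gamma^2\Delta^3/2$. Since $U'(\theta_L)\ne0$, we can choose $a=\theta_L+O(\Delta^2)$ so that $e_L=-3/4$ in these units. The final energies of the two end flights are then

$$
F_L(u)=u^2+2u-\tfrac34+O(\Delta),\qquad F_R(v)=v^2+4v+O(\Delta), \tag{16}
$$

with errors in $C^1$ on bounded sets.

*b) Interior flights.* For the energies considered, $E-U$ is at least a positive multiple of $\Delta$ on $[a+\Delta,\theta_R-\alpha\Delta]$. Fix $\Delta$ and divide this interval into equal steps of length $\Delta'$. By (11), the map that carries the energy across the interval tends to the identity in $C^1$ as $\Delta'\to0$. The same holds in the opposite direction, by time reversal.

*c) Return map.* An arrival at an end with momentum $v$ is the time reversal of a departure with momentum $-v$. Up to an arbitrarily small $C^1$ error, the return map $u\mapsto u'$ is therefore given by

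$$
F_L(u)=F_R(-v),\qquad F_R(v)=F_L(-u').
$$

Without the errors in (16), these equations hold at $u=u'=-1$, $v=\frac12$. There,

$$
F_R'(-\tfrac12)=3,\qquad F_L'(1)=4,\qquad F_L'(-1)=0 .
$$

The first two values show that the arrival flights are nondegenerate and that the return map is locally well defined. The third shows that its multiplier is zero. For $\Delta$ small, and then $\Delta'$ small, the fixed point persists with a multiplier of modulus less than $\epsilon$. Lemma 2 completes the proof. ∎

*Remark 2.* Neither conclusion is possible for the zero dynamics of a continuously enforced static VHC. There, $E$ is conserved near each oscillation, and the return map for rotations is affine in $\dot\theta^2$. The constructions have a cost. The contraction in Theorem 3 is of order $N^{-2}$ per revolution, and the basin in Theorem 4 may shrink with $\epsilon$.

## VI. Examples

### A. Devil-Stick

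Let $h=(h_x,h_y)$ be the center-of-mass and $\theta$ the orientation. The metric is flat and gravity is constant, so $\nabla f=0$. Impulses act normal to the stick, so $\mathcal F$ is the kernel of $\cos\theta\,dh_x+\sin\theta\,dh_y$.

For any regular analytic constraint $h=\Phi(\theta)$, the covector $\beta$ equals this form multiplied by a nowhere vanishing function $\nu(\theta)$. Hence

$$
b=-g\nu\sin\theta,\qquad\kappa=\tfrac14bb' .
$$

The zeros of $b$ are the multiples of $\pi$, and they are simple. Thus $\kappa\not\equiv0$. If $U$ is periodic, it has exactly one maximum per period, and this maximum is nondegenerate.

**Corollary 1.** For the devil-stick, Theorem 4 applies to every regular analytic constraint $h=\Phi(\theta)$. Theorem 2 applies to every such constraint that satisfies Assumption 1.

Now take the circle $\Phi=R(\sin\theta,-\cos\theta)$, which is the case $\phi=\pi/2$ of [1]. Here $\nu=1$, $\mu=R$ and $U=-gR\cos\theta$. Assumption 2 holds with $(h_x,h_y,\theta)\mapsto(-h_x,h_y,-\theta)$, and $\rho$ can be arbitrarily large. Equations (8) become

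$$
\delta p_-=R\sin\Delta+\tfrac12g\tau\sin\theta_k,\qquad\delta p_+=R\sin\Delta-\tfrac12g\tau\sin\theta_{k+1}.
$$

With $\delta_k=\Delta/\omega_{k+1}$, they reproduce the DZD of [1]. They also give

$$
E_+-E_-=2gR\sin^3(\Delta/2)\sin\vartheta+\tfrac18g^2\tau\sin\Delta\sin2\vartheta. \tag{17}
$$

Write $E=gR\cosh\chi$. The only turning point in the upper half-plane is $z=\pi+i\chi$, where $\mu\kappa/b=E/4$. Theorem 1 gives the following.

**Corollary 2.** For the circular constraint and every fixed $E>gR$,

$$
\mathcal D_N(\theta,E)=(-1)^{N+1}\,\frac{4\pi^2J_1(\pi)}{N^2}\,E\,e^{-N\chi}\sin(N\theta)\left[1+O\!\left(\frac{\log N}{N}\right)\right]. \tag{18}
$$

*Remark 3.* Formula (18) accounts for the reported decay of the drift at higher speeds and smaller steps [1]. For $\theta=0.1$ it predicts a gain at $N=3$ and a loss at $N=4$ and $6$, which are the signs in [3, Table 1]. It is an asymptotic formula and does not give accurate magnitudes for such small $N$.

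The stabilizing spacing can also be written explicitly. Let $\xi=e^{-\chi}$ and $\Gamma(\xi)=\xi(1+\xi^2)/(2-\xi^2)$.

**Corollary 3.** For the circular constraint, let $E^*$ be an interior point of $\mathcal I\subset(gR,\infty)$, with corresponding value $\xi^*$. Choose the spacing

$$
s^2\propto1+\tfrac14\left[\sin2\theta-\Gamma(\xi^*)\sin\theta\right].
$$

For all large $N$, every orbit of the DZD starting in $\mathcal I$ converges to one exponentially stable propeller motion, whose energy is $E^*+O(1/N)$.

*Proof.* From (6), (10) and (17),

$$
\Lambda_0=\frac{gR}{8}\sin\theta\left[3-\frac{\cosh\chi}{\cosh\chi+\cos\theta}\right].
$$

Expanding in a sine series,

$$
\frac{8}{gR}\Lambda_0=(2-\xi^2)\sin\theta+\xi(1+\xi^2)\sin2\theta+\text{higher harmonics}.
$$

The function $\Gamma$ increases from $0$ to $2$ on $(0,1)$, with positive derivative, so $s^2>0$. The integral in (12) is a positive multiple of $(2-\xi^2)[\Gamma(\xi)-\Gamma(\xi^*)]$. It has a simple zero at $E^*$, is positive below $E^*$, and is negative above it. For large $N$ the return map is therefore increasing and has exactly one fixed point in $\mathcal I$, which attracts all of $\mathcal I$. Lemma 2 gives exponential stability. ∎

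*Remark 4.* For a stick of mass $m$, inertia $J$ and length $\ell$, the impulse per unit time tends to $m(2E+3gR\cos\theta)/R$ as $N\to\infty$. Its point of application tends to $-Jg\sin\theta/[m(2E+3gR\cos\theta)]$. If $E>\frac32gR+Jg/(m\ell)$, the impulses for large $N$ are thus positive and act on the stick.

### B. Cart-Pendulum

Consider a pendulum of length $\ell$ with point mass $m$, on a cart of mass $M$. Let $\theta$ be measured from the downward vertical, and let impulses act on the cart. For the constraint $x=0$ on the cart position, $\beta=\cos\theta\,dx+\ell\,d\theta$, $\mu=\ell$ and $U=-g\ell\cos\theta$.

Put $\alpha=m/(M+m)$ and $\iota=1-\alpha\cos^2\theta$. In the coordinates $(x+\alpha\ell\sin\theta,\theta)$ the metric is a product, and (4) gives

$$
\kappa=\frac{g^2\sin2\theta}{24}\left[3-\frac{2(1-\alpha)}{\iota}-\frac{1-\alpha}{\iota^2}\right].
$$

The bracket equals $3\alpha>0$ at $\theta=\pi/2$, so $\kappa\not\equiv0$. Theorems 2–4 apply, and Theorem 1 applies at admissible energies.

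## VII. Conclusion

For analytic systems with one passive DOF, the singular part of the energy error of a DVHC is governed by the sampling defect $\kappa$. Under the stated nondegeneracy conditions, it rules out an exact invariant for all large $N$ and determines the exponentially small drift on symmetric constraints. It also allows fixed waypoints to stabilize oscillations and several coexisting rotations.

The results on drift concern steps $2\pi/N$ with $N$ large, and they make no claim about irrational steps. The condition $\kappa\not\equiv0$ is shown to be sufficient for the loss of the invariant, but not necessary. Bounds on the impulses and higher degrees of underactuation remain to be treated.

## Appendix: Analysis of the Drift

Let Assumption 1 hold and fix an admissible energy $E$. Constants may depend on $E$, but not on $N$ or $\theta$.

Let $Z$ consist of the points $z_j$, $\bar z_j$ and their translates by multiples of $2\pi$. Choose $\chi_1\in(\chi,\rho)$ so that there are no other turning points with $|\operatorname{Im}z|\le\chi_1$. Since the turning points are simple,

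$$
|E-U(\vartheta)|\ge c\operatorname{dist}(\vartheta,Z)
$$

in this strip, for some $c>0$. Fix $C_2\ge1$ with $cC_2\ge2C_1$, and let

$$
\Omega=\{\theta:|\operatorname{Im}\theta|\le\chi-C_2\Delta\}.
$$

For $\theta\in\Omega$, put $\vartheta_k=\theta+(k+\frac12)\Delta$ and $T_k=E-U(\vartheta_k)$. Sums over $k$ run from $0$ to $N-1$. The points $\vartheta_k$ are $\Delta$ apart and at least $C_2\Delta$ away from $Z$. Hence

$$
|T_k|\ge2C_1\Delta,\qquad\sum_k|T_k|^{-1}\le\frac{C\log N}{\Delta},\qquad\sum_k|T_k|^{-2}\le\frac{C}{\Delta^2}. \tag{19}
$$

### A. Reduction to a Scalar Function

We close the orbit artificially, by removing the same amount of energy at every step.

**Lemma 4.** Let $N$ be large, let $\theta\in\Omega$, and let $\bar E$ be real with $|\bar E-E|\le\Delta^2\log N$. There is a unique $N$-periodic sequence $E_k$ with $|E_k-E|\le\Delta$, together with a number $\psi=\psi(\theta,\bar E)$, such that

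$$
E_{k+1}=E_k+W(\vartheta_k,E_k)-\frac{\psi}{N},\qquad\frac1N\sum_kE_k+\frac{\psi}{2N}=\bar E. \tag{20}
$$

The solution is holomorphic in $\theta$ and continuous in $\bar E$. The function $\psi$ is $\Delta$-periodic in $\theta$, is real for real $\theta$, and satisfies

$$
\psi=\Delta^3\sum_k\Lambda_\Delta(\vartheta_k,E)+O(\Delta^3\log N),\qquad|\psi|\le C\Delta^2\log N. \tag{21}
$$

For real $\theta$,

$$
E_0=\bar E+O(\Delta^2),\qquad\mathcal D_N(\theta,E_0)=\psi\,[1+O(\Delta^2)]. \tag{22}
$$

Under Assumption 2, $\psi$ is odd in $\theta$.

*Proof.* Replace $W(\vartheta_k,E_k)$ in (20) by given numbers $W_k$. The resulting linear system has a unique solution, and

$$
\psi=\sum_kW_k,\qquad\max_k|E_k-\bar E|\le3\sum_k|W_k| .
$$

On the polydisc $\max_k|E_k-E|\le\Delta$ we have $|E_k-U(\vartheta_k)|\ge|T_k|/2\ge C_1\Delta$. Then (11) and (19) give

$$
\sum_k\sup|W(\vartheta_k,\cdot)|\le C\Delta^2\log N,\qquad\sum_k\sup|\partial_EW(\vartheta_k,\cdot)|\le C\Delta .
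$$

Thus (20) is the fixed point equation of a uniform contraction of the polydisc. This gives existence, uniqueness, regularity and reality. Periodicity of $\psi$ follows from uniqueness by shifting the index.

The solution satisfies $|E_k-E|\le C\Delta^2\log N$. Replacing $E_k$ by $E$ in $\psi=\sum_kW(\vartheta_k,E_k)$ therefore causes an error $O(\Delta^3\log N)$. Replacing $W$ by $\Delta^3\Lambda_\Delta$ causes an error $O(\Delta^3)$. This proves (21).

For real $\theta$, the numbers $T_k$ are bounded away from zero. Hence $W$ and $\partial_EW$ are $O(\Delta^3)$, and $E_0=\bar E+O(\Delta^2)$. Let $d_k$ be the difference between the true orbit starting at $E_0$ and the sequence $E_k$. Then $d_0=0$ and

$$
d_{k+1}=[1+O(\Delta^3)]\,d_k+\psi/N .
$$

Since $d_N=\mathcal D_N(\theta,E_0)$, this proves (22).

Finally, let Assumption 2 hold and let $\theta$ be real. By (13), the sequence $\hat E_k=E_{-k}+\psi/N$ solves (20) at the phase $-\theta$, with $-\psi$ in place of $\psi$ and the same $\bar E$. Uniqueness shows that $\psi$ is odd. ∎

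### B. Fourier Coefficients

Write $\psi=\sum_{l\in\mathbb Z}\psi_l\,e^{-ilN\theta}$. The coefficient $\psi_{-l}$ is the complex conjugate of $\psi_l$.

**Lemma 5.** Uniformly in $\bar E$,

$$
|\psi_l|\le C\Delta^2\log N\;e^{-l(N\chi-2\pi C_2)}\qquad(l\ge1), \tag{23}
$$

$$
\psi_1=-2iJ_1(\pi)\,\Delta^2\,\Sigma_N+O\!\left(\Delta^3\log N\,e^{-N\chi}\right). \tag{24}
$$

*Proof.* We compute $\psi_l=\Delta^{-1}\int\psi\,e^{ilN\theta}d\theta$ over a segment of length $\Delta$ in the upper boundary of $\Omega$. There, $|e^{iN\theta}|=e^{2\pi C_2-N\chi}$, so (23) follows from (21).

For $l=1$, insert the first formula in (21). The $N$ translated segments join into a full period, and $e^{iN\theta}=-e^{iN\vartheta_k}$. Hence

$$
\psi_1=-\Delta^2\int\Lambda_\Delta(\vartheta,E)\,e^{iN\vartheta}\,d\vartheta+O\!\left(\Delta^3\log N\,e^{-N\chi}\right),
$$

where the integral runs over one period of the line $\operatorname{Im}\vartheta=\chi-C_2\Delta$.

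Outside the discs of radius $C_2\Delta$ about the turning points, $|\Delta U'/2T|\le\frac14$, so $\Lambda_\Delta$ is holomorphic there. Move the line up to $\operatorname{Im}\vartheta=\chi_1$. The new line contributes $O(e^{-N\chi_1})$ to the integral, and each $z_j$ contributes a counterclockwise circle.

On that circle put $\vartheta=z_j+\Delta\zeta$ with $|\zeta|=C_2$. Then $T=(\mu b)(z_j)\,\Delta\zeta\,[1+O(\Delta)]$ and $e^{iN\vartheta}=e^{iNz_j}e^{2\pi i\zeta}$. By (10),

$$
\Lambda_\Delta\,d\vartheta=\left[\frac{\mu\kappa}{b}(z_j)\,\frac{1}{\zeta\left(1+\sqrt{1-1/(4\zeta^2)}\right)}+O(\Delta)\right]d\zeta .
$$

The generating function of the Catalan numbers gives

$$
\frac{1}{\zeta\left(1+\sqrt{1-1/(4\zeta^2)}\right)}=\frac12\sum_{k\ge0}\frac{(2k)!}{k!\,(k+1)!}\,\frac{\zeta^{-2k-1}}{16^k}.
$$

Multiplying by $e^{2\pi i\zeta}$ and integrating term by term, we obtain

$$
\pi i\sum_{k\ge0}\frac{(-1)^k(\pi/2)^{2k}}{k!\,(k+1)!}=2iJ_1(\pi).
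$$

Summing over $j$ proves (24). ∎

### C. Proofs of the Theorems

*Proof of Theorem 1.* Fix a real $\theta$. By (22) and the intermediate value theorem, there is an $\bar E$ in the range of Lemma 4 for which $E_0=E$. Since $\psi$ is real and odd,

$$
\psi=2\sum_{l\ge1}(\operatorname{Im}\psi_l)\sin(lN\theta).
$$

Using $|\sin lx|\le l|\sin x|$ and (23), the terms with $l\ge2$ sum to $O(|\sin N\theta|\,\Delta^2\log N\,e^{-2N\chi})$. The first term is given by (24). Substitution in (22) proves (15). ∎

*Proof of Theorem 2.* Let $\theta_m$ be the maximizer of $U$. Near $\theta_m$ there is a holomorphic coordinate $\zeta$, real on the real axis, in which $U=\max U-\zeta^2$. For $E$ slightly above $\max U$, this gives one conjugate pair of simple turning points near $\theta_m$. All other turning points stay a fixed distance from the real axis, because the maximizer is unique.

Such energies are therefore admissible, with a single nearest turning point $z(E)$, and $z(E)\to\theta_m$ as $E\downarrow\max U$. The zeros of $\kappa$ are isolated, so we can fix one of these energies, $E^\circ$, with $\kappa(z(E^\circ))\ne0$. Then $|\Sigma_N|$ is a positive constant times $e^{-N\chi}$. By (24), $\psi_1\ne0$ for all large $N$.

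Let $\mathcal I'\subset(\max U,\infty)$ be a compact interval whose interior contains $\mathcal I$ and $E^\circ$. For large $N$, Lemma 3 shows that $\mathcal D_N$ is real analytic on $\mathbb R\times\mathcal I'$. Since $\psi(\cdot,E^\circ)\not\equiv0$, (22) shows that $\mathcal D_N\not\equiv0$. Its zero set therefore has measure zero.

Suppose that $H$ is an exact invariant on $\mathcal I$. For large $N$, an orbit starting in the middle third of $\mathcal I$ stays in $\mathcal I$ for a full revolution. On this open set of initial conditions,

$$
H\big(\theta,E+\mathcal D_N(\theta,E)\big)=H(\theta,E).
$$

Strict monotonicity forces $\mathcal D_N=0$ there, which is a contradiction. ∎

## References

[1] A. Khandelwal and R. Mukherjee, "Discrete VHCs for propeller motion of a devil-stick using purely impulsive inputs," arXiv:2508.15040, 2025.

[2] A. Khandelwal and R. Mukherjee, "Planar juggling of a devil-stick using discrete VHCs," arXiv:2509.08085, 2025.

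[3] A. Khandelwal and R. Mukherjee, "A two-dimensional map of arbitrary period," arXiv:2412.15002, 2024.

[4] A. Shiriaev, J. W. Perram, and C. Canudas-de-Wit, "Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach," *IEEE Trans. Autom. Control*, vol. 50, no. 8, 2005.

[5] M. Maggiore and L. Consolini, "Virtual holonomic constraints for Euler–Lagrange systems," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[6] A. Mohammadi, M. Maggiore, and L. Consolini, "On the Lagrangian structure of reduced dynamics under virtual holonomic constraints," *ESAIM Control Optim. Calc. Var.*, vol. 23, 2017.

[7] A. Mohammadi, M. Maggiore, and L. Consolini, "Dynamic virtual holonomic constraints for stabilization of closed orbits in underactuated mechanical systems," *Automatica*, vol. 94, 2018.

[8] N. Kant and R. Mukherjee, "Orbital stabilization of underactuated systems using virtual holonomic constraints and impulse controlled Poincaré maps," *Systems & Control Letters*, vol. 146, 2020.

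[9] E. R. Westervelt, J. W. Grizzle, and D. E. Koditschek, "Hybrid zero dynamics of planar biped walkers," *IEEE Trans. Autom. Control*, vol. 48, no. 1, 2003.

[10] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.*, vol. 48, 1984.

[11] B. Fiedler and J. Scheurle, "Discretization of homoclinic orbits, rapid forcing and 'invisible' chaos," *Mem. Amer. Math. Soc.*, vol. 119, no. 570, 1996.

[12] P. Martín, R. Ramírez-Ros, and A. Tamarit-Sariol, "On the length and area spectrum of analytic convex domains," *Nonlinearity*, vol. 29, 2016.

[13] V. G. Gelfreich, "A proof of the exponentially small transversality of the separatrices for the standard map," *Comm. Math. Phys.*, vol. 201, 1999.
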